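# Link alphabets for communicating the product of three group elements over a network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the three-source three-terminal network that Rai and Dey showed to be scalar linear solvable over every finite field except $F_2$. The sources now take values in a finite group, every terminal must recover their ordered product without error, and arbitrary codes are allowed. We show that the network is solvable exactly when the group has a fixed-point-free automorphism. Its capacity is one over every nontrivial finite group, but this capacity is not attained over $S_3$ or over any insoluble group. We then ask by what factor the link alphabet must exceed the group in size. For $S_n$ the factor is $p(n)^{1-o(1)}$, where $p$ is the partition function. For every non-abelian finite simple group it lies between $R^c$ and $R$. Here $R$ is the least number of conjugacy classes left invariant by an automorphism, and $c>0$ is an absolute constant.

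## I. Introduction

Network coding [1] can deliver a function of the sources without delivering the sources themselves. In a *sum-network*, every terminal demands their sum [2]. Rai and Dey [3] showed that the linear solvability of such a network can depend on the characteristic of the alphabet field. They also exhibited a fifteen-edge network $G_1$ for which the order of the field matters: it has a scalar linear solution over $F_q$ exactly when $q>2$.

The later theory has concerned commutative alphabets. In [4], nonlinear codes over abelian groups were considered, and a sum-network whose capacity is not attained was derived from the example in [8]. Shenvi and Dey [5] classified all networks with three sources and three terminals over finite fields. A connected one either has capacity $2/3$ or is solvable over every field except possibly $F_2$. So over a field, such a network attains its capacity whenever that capacity is one. Three-source networks with more terminals were studied in [6], and the dependence of capacity on the field in [7]. Products in non-abelian groups have been studied in secure computation [9] and in communication complexity [10], but we know of no treatment of them in sum-networks.

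The code for $G_1$ in [3] needs a field element other than $0$ and $1$. What takes the place of this element when the alphabet is an arbitrary finite group $\Gamma$, and what does its absence cost? Let $\kappa(\Gamma)|\Gamma|$ be the size of the smallest link alphabet with which $G_1$ delivers the product of the sources without error. Let $R(\Gamma)$ be the least number of conjugacy classes left invariant by an automorphism of $\Gamma$. Our results are as follows.

- We have $\kappa(\Gamma)=1$ if and only if $\Gamma$ has a fixed-point-free automorphism. Otherwise $\kappa(\Gamma)\ge\sqrt{3/2}$ (Theorem 3).
- The capacity of $G_1$ is one over every nontrivial finite group. It is attained if and only if some direct power of the group has a fixed-point-free automorphism. In contrast with [5], it is not attained over $S_3$ or over any insoluble group (Theorem 4).
- For the symmetric and alternating groups of degree $n$, we have $\ln\kappa=(\pi\sqrt{2/3}+o(1))\sqrt n$ (Theorem 11). Thus the growth rate of the partition function is the exact second-order cost of composing three permutations over $G_1$.
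- For every non-abelian finite simple group, $R^c\le\kappa\le R$ with an absolute constant $c>0$ (Theorem 12). Moreover, $R-\kappa\to0$ along any sequence of such groups whose orders tend to infinity and on which $\kappa$ is bounded (Theorem 7).

The lower bounds rest on the observation that any code with small links yields a small product set in $\Gamma\times\Gamma$. We analyse this set by standard arguments of Freiman, Ruzsa and Tao [11], [19], and of Gowers, Nikolov and Pyber [12], [13]. For $S_n$ we also use theorems of Keevash and Lifshitz [14] and of Becker and Chapman [15]. The latter was applied to approximate automorphisms of $S_n$ in [16]. The idea of fixing values of a permutation until a set becomes pseudorandom is taken from [14], [17]. The statement about insoluble groups and Theorem 12 depend on the classification of finite simple groups.

Section II describes the model. Section III treats general groups and simple groups, Section IV treats permutations, and Section V lists some open questions.

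## II. System model

The network $G_1$ has vertices $s_i,u_i,v_i,t_i$ for $i=1,2,3$. Its edges are $(u_i,v_i)$ for each $i$, and $(s_i,u_j)$ and $(v_i,t_j)$ for $i\ne j$. The sources $s_1,s_2,s_3$ generate elements $x,z,w$ of a nontrivial finite group $\Gamma$. Each terminal $t_j$ must output $xzw$ for all values of the sources. Every edge carries one symbol from an alphabet of size $\ell$, and the nodes may apply arbitrary functions.

There is only one path from $s_2$ to $t_1$, so $\ell\ge|\Gamma|$. We may therefore assume that the nodes $s_i$ and $v_i$ forward what they have. A *code* is then a triple of maps
$$f_1(z,w),\qquad f_2(x,w),\qquad f_3(x,z),$$
each taking at most $\ell$ values, any two of which determine $xzw$. Terminal $t_j$ sees the two maps other than $f_j$.

Since $f_2$ and $f_3$ determine $xzw$, the map $f_3$ is injective in $z$ for fixed $x$. In the same way, every $f_i$ is injective in each variable separately. So every fibre of $f_i$ is a *matching*: distinct pairs in it differ in both coordinates.

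Let $\ell(\Gamma)$ be the least possible $\ell$, and put $\kappa(\Gamma)=\ell(\Gamma)/|\Gamma|$. The network is *solvable* over $\Gamma$ if $\kappa(\Gamma)=1$. Its *capacity* over $\Gamma$ is the supremum of $N/L$ over positive integers with $\ell(\Gamma^N)\le|\Gamma|^L$.

For an automorphism $\theta$ of $\Gamma$, the *twisted classes* are the orbits of the action $h\cdot z=hz\theta(h)^{-1}$. Their number $R(\theta)$ is the Reidemeister number of $\theta$. We use two classical facts.

- The stabilizer of $1$ is the fixed subgroup of $\theta$. Hence $R(\theta)=1$ if and only if $\theta$ is *fixed-point-free*, meaning that it fixes only the identity.
- An element $h$ fixes $z$ if and only if $\theta(h)=z^{-1}hz$. By Burnside's lemma, $R(\theta)$ is therefore the number of $\theta$-invariant conjugacy classes.

Thus $R(\Gamma)=\min_\theta R(\theta)\le k(\Gamma)$, where $k(\Gamma)$ is the number of conjugacy classes. For $A\subseteq\Gamma$, we call $\mu(A)=|A|/|\Gamma|$ the *density* of $A$. When a code is under discussion, $K$ denotes $\ell/|\Gamma|$.

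## III. Results

### A. Solvability and capacity

We begin with a code, and with a property that all codes share.

**Lemma 1.** *For every finite group, $\kappa(\Gamma)\le R(\Gamma)$.*

*Proof.* Fix $\theta$ and a representative of each twisted class. For each $z$, fix an expression $z=b\zeta\theta(b)^{-1}$ with $\zeta$ a representative. Put
$$f_3=(\zeta,\;xb),\qquad f_1=(\zeta,\;\theta(b)^{-1}w),\qquad f_2=\theta(x)w .$$
Every terminal receives $\zeta$. The identity $\theta(x)w=\theta(xb)\cdot\theta(b)^{-1}w$ shows that any two of the three remaining entries determine the third. Finally, $xzw=(xb)\,\zeta\,(\theta(b)^{-1}w)$. ∎

**Lemma 2.** *Given a code, let $Q$ and $Q'$ be largest fibres of $f_3$ and $f_1$. Define subsets of $\Gamma\times\Gamma$ by*
$$\Phi=\{(x,xz):(x,z)\in Q\},\qquad \Psi=\{(zw,w):(z,w)\in Q'\}.$$
*Then $|\Phi|,|\Psi|\ge|\Gamma|/K$ and $|\Phi\Psi|\le K|\Gamma|$.*

*Proof.* The first claim holds by averaging. An element of $\Phi\Psi$ has the form $(xz'w,\,xzw)$ with $(x,z)\in Q$ and $(z',w)\in Q'$. Its first coordinate is the output of $t_3$ on the source triple $(x,z',w)$, and its second is the output of $t_1$ on $(x,z,w)$. The maps $f_1$ and $f_3$ are constant on $Q'$ and $Q$. So both coordinates are functions of $f_2(x,w)$, which takes at most $K|\Gamma|$ values. ∎

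These lemmas decide solvability.

**Theorem 3.** *The network $G_1$ is solvable over a finite group $\Gamma$ if and only if $\Gamma$ has a fixed-point-free automorphism. If it has none, then $\kappa(\Gamma)\ge\sqrt{3/2}$.*

*Proof.* Sufficiency follows from Lemma 1. Suppose that a code has $K<\sqrt{3/2}$. Then $|\Phi\Psi|<\frac32\min(|\Phi|,|\Psi|)$, and we follow Freiman's argument [19].

For $a,b\in\Phi$, the sets $a\Psi$ and $b\Psi$ share more than $|\Psi|/2$ elements. So each element of $\Phi^{-1}\Phi$ has more than $|\Psi|/2$ representations $cd^{-1}$ with $c,d\in\Psi$. In particular $\Phi^{-1}\Phi\subseteq\Psi\Psi^{-1}$, and the reverse inclusion follows symmetrically. Call this set $H$. Counting representations gives $|H|<2|\Psi|\le2|\Gamma|$. Any $g,g'\in H$ have representations with the same $d$, so $gg'^{-1}\in H$. Thus $H$ is a subgroup.

The first coordinates of $\Phi$ are distinct, and so are the second coordinates of $\Psi$. Hence both projections of $H$ contain more than half of $\Gamma$, and both are onto. It follows that $|H|=|\Gamma|$ and that $H$ is the graph of an automorphism $\theta$.

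Since $\Phi$ lies in a left coset of $H$, there is a $c\in\Gamma$ with $z=x^{-1}c\,\theta(x)$ for all $(x,z)\in Q$. These values of $z$ are distinct, so the twisted class of $c$ has more than $|\Gamma|/2$ elements. Its size divides $|\Gamma|$, and hence $R(\theta)=1$. ∎

On the additive group of $F_q$, multiplication by an element other than $0$ and $1$ is fixed-point-free. This explains the result of [3]. By Rowley's theorem [18], a finite group with a fixed-point-free automorphism is soluble. So $G_1$ is solvable only over soluble groups. The next theorem shows that the rate does not detect this obstruction.

**Theorem 4.** *For every nontrivial finite group $\Gamma$ and every $N$, we have $\kappa(\Gamma^N)\le k(\Gamma)$. The capacity of $G_1$ over $\Gamma$ is one. It is attained if and only if some $\Gamma^N$ has a fixed-point-free automorphism. This holds when $\Gamma$ is abelian, and fails when $\Gamma$ is $S_3$ or is insoluble.*

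*Proof.* The conjugacy classes of $\Gamma^N$ that are invariant under the cyclic shift of coordinates are the classes $\mathcal C\times\dots\times\mathcal C$. Lemma 1 gives $\kappa(\Gamma^N)\le k(\Gamma)\le|\Gamma|$. So every rate $N/(N+1)$ is achievable, while no rate above one is. The criterion for attaining rate one is Theorem 3.

If $\Gamma$ is abelian, then $(a,b)\mapsto(b,ab)$ is a fixed-point-free automorphism of $\Gamma^2$. If $\Gamma$ is insoluble, then so is $\Gamma^N$, and [18] applies. In $S_3^N$, the $N$-tuples of transpositions form the only conjugacy class of size $3^N$. Every automorphism preserves this class and the identity class, so $R(S_3^N)\ge2$. ∎

### B. Codes with larger links

We now show that a code must imitate the construction in Lemma 1 under suitable conditions. Given a code and an automorphism $\theta$, call a nonempty set $A\subseteq\Gamma$ *$\theta$-aligned* if, for some $c\in\Gamma$, the value $f_2(x,\theta(x)^{-1}c)$ is the same for all $x\in A$.

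**Lemma 5.** *Given a code, put $M=2K^5$. There is a set $\Sigma=\Sigma^{-1}\subseteq\Gamma\times\Gamma$, containing the identity, with the following properties for every $j\ge1$.*

*(a) The set $\Sigma^j$ has at most $M^{2j+1}$ elements of the form $(1,y)$, and at most $M^{2j+1}$ of the form $(x,1)$.*

*(b) Both projections of $\Sigma$ have density at least $M^{-7}$.*

*(c) If $\Sigma^j$ contains at least $\beta|\Gamma|>0$ points of the graph of an automorphism $\theta$, then there is a $\theta$-aligned set of density at least $\beta M^{-2j-1}$.*

*Proof.* Use the notation of Lemma 2. Consider the pairs $(x,w)$ in which $x$ is a first coordinate of $Q$. Some value of $f_2$ is taken on at least $|\Gamma|/K^2$ of them. Let $P$ be the matching formed by the corresponding pairs $(x,w^{-1})$.

For $(x,z)\in Q$ and $(x,w^{-1})\in P$, terminal $t_1$ always receives the same symbols. So $xzw$ is a constant $s$, and $P\subseteq(1,s^{-1})\Phi$. Ruzsa's triangle inequality now gives
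$$|PP^{-1}|\le|\Phi\Phi^{-1}|\le\frac{|\Phi\Psi|^2}{|\Psi|}\le K^3|\Gamma|\le\frac M2|P| .$$

We take $\Sigma$ to be a set of popular quotients, as in [11]. Let $r(g)$ count the pairs $(a,b)\in P^2$ with $a^{-1}b=g$, and put $\Sigma=\{g:r(g)\ge|P|/M\}$. The equations $a^{-1}b=c^{-1}d$ and $ca^{-1}=db^{-1}$ are equivalent. By Cauchy–Schwarz,
$$\sum_g r(g)^2\ge\frac{|P|^4}{|PP^{-1}|}\ge\frac{2|P|^3}{M}.$$
Elements outside $\Sigma$ contribute at most $|P|^3/M$ to this sum. Since $r(g)\le|P|$, we get $|\Sigma|\ge|P|/M$.

For each element of $P\Sigma^jP^{-1}$, fix an expression $ag_1\cdots g_jb^{-1}$. Every choice of representations $g_i=a_i^{-1}b_i$ gives a different tuple
$$(aa_1^{-1},\,b_1a_2^{-1},\,\dots,\,b_jb^{-1})\in(PP^{-1})^{j+1}$$
whose product is that element. Hence
$$|P\Sigma^j|\le|P\Sigma^jP^{-1}|\le|PP^{-1}|^{j+1}(M/|P|)^j\le M^{2j+1}|P|. \tag{1}$$

Since $P$ is a matching, its right translates by distinct elements $(1,y)$ are disjoint. The same holds for elements $(x,1)$. So (1) proves (a).

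By (a) with $j=2$, at most $M^5$ elements of $\Sigma$ have a given first coordinate, or a given second coordinate. Each projection therefore has at least $|P|/M^6\ge|\Gamma|/M^7$ elements. This proves (b).

For (c), let $H$ be the graph of $\theta$. Each left coset of $H$ that meets $P$ contains at least $\beta|\Gamma|$ points of $P\Sigma^j$. By (1), some left coset contains at least $\beta M^{-2j-1}|\Gamma|$ points of $P$. This coset has the form $\{(x,c^{-1}\theta(x)):x\in\Gamma\}$, so the first coordinates of those points form a $\theta$-aligned set. ∎

An aligned set forces $f_3$ to take many values.

**Lemma 6.** *Let $A$ be $\theta$-aligned.*

*(a) On $A\times\Gamma$, the value $f_3(x,z)$ determines $xz\theta(x)^{-1}$.*

*(b) For every nonempty $Z\subseteq\Gamma$ there is a set $T\subseteq\Gamma$ with $|T|\ge|Z|\mu(A)/K$ such that $|f_3(B\times Z)|\ge|BT|$ for all $B\subseteq\Gamma$.*

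*Proof.* For (a), consider the output of $t_1$ when $w=\theta(x)^{-1}c$.

For (b), let $W=\{\theta(x)^{-1}c:x\in A\}$. The map $f_1$ is constant on some set $F\subseteq Z\times W$ of size at least $|Z||A|/\ell$. Put $T=\{zw:(z,w)\in F\}$.

Terminal $t_3$ receives the same symbols on all triples $(x,z,w)$ with $(z,w)\in F$ and $w=\theta(x)^{-1}c$. So $xzw$ is constant on these triples. Thus $zw$ determines $x$, and then $w$ and $z$. This shows that $|T|=|F|$.

For any $x\in B$ and $(z,w)\in F$, terminal $t_2$ computes $x(zw)$ from $f_3(x,z)$ and the fixed value of $f_1$. Hence $|BT|\le|f_3(B\times Z)|$. ∎

Let $D=D(\Gamma)$ be the least dimension of a nontrivial irreducible complex representation of $\Gamma$. Gowers [12, Theorem 3.3] proved that $AB$ meets $C$ whenever $\mu(A)\mu(B)\mu(C)>1/D$. It follows that
$$\mu(AB)\ge1-\frac1{D\mu(A)\mu(B)}, \tag{2}$$
and that $B^3=\Gamma$ whenever $\mu(B)^3>1/D$ [13].

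**Theorem 7.** *Every non-abelian finite simple group satisfies*
$$\min\{D(\Gamma),R(\Gamma)\}\le\big(2\kappa(\Gamma)^5\big)^{31}.$$
*Along any sequence of such groups whose orders tend to infinity and on which $\kappa$ is bounded, $R(\Gamma)-\kappa(\Gamma)\to0$.*

*Proof.* Take an optimal code. We may suppose that $D\ge M^{31}$: otherwise the inequality is immediate, and along the sequence $D\to\infty$ by Jordan's theorem on finite linear groups.

By Lemma 5(b), both projections of $\Sigma^3$ are onto. If $(1,y)\in\Sigma^9$, then conjugation by $\Sigma^3$ puts $(1,y')$ in $\Sigma^{15}$ for every conjugate $y'$ of $y$. So $y$ has at most $M^{31}\le D$ conjugates. A nontrivial conjugacy class has more than $D$ elements, because its permutation representation has a trivial and a nontrivial constituent. Hence $y=1$.

It follows that $\Sigma^3$ is the graph of a surjective homomorphism, that is, of an automorphism $\theta$. Lemma 5(c) gives a $\theta$-aligned set $A$ with $\mu(A)\ge M^{-7}$.

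By Lemma 6(a), the sets $f_3(A\times\mathcal C)$ are disjoint as $\mathcal C$ runs over the twisted classes. Each has at least $|A|$ elements, since $f_3$ is injective in $x$. Thus $R(\theta)\le KM^7\le M^8$, which proves the inequality.

Applying Lemma 6(b) and (2) to each twisted class gives the sharper bound
$$\kappa(\Gamma)\ge\sum_{\mathcal C}\Big(1-\frac{M^{15}}{D\,\mu(\mathcal C)}\Big).$$
Along the sequence, $M$ is bounded. The numbers $1/\mu(\mathcal C)$ are at most $M^8$ positive integers whose reciprocals sum to one. Such an equation has only finitely many solutions, so these integers are bounded. Hence $\kappa(\Gamma)\ge R(\theta)-o(1)$, and Lemma 1 finishes the proof. ∎

For example, $SL_2(2^e)$ has one conjugacy class for each of the element orders $1$, $2$ and $3$. The Frobenius automorphism fixes no other class, because those classes are determined by their traces. So $R=3$, and $\kappa(SL_2(2^e))\to3$ as $e\to\infty$.

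Some hypothesis is needed for $\kappa$ to be close to $R$. Let $\Gamma=PSL_2(q)$ with $q\ge5$ prime. Automorphisms preserve the trace up to sign, and each trace other than $\pm2$ determines one class. So $R\ge(q-1)/2$. We claim that $\kappa=O(\sqrt q)$.

Let $U$ be a Borel subgroup, which has index $q+1$. Non-identity elements of $\Gamma$ have centralizers of order at most $q+1$. By Burnside's lemma, $U$ has at most $2(q+1)$ orbits on $\Gamma$ under conjugation. Write $x=\xi a$, $z=b\zeta b^{-1}$ and $w=c\omega$, where $a,b,c\in U$ and $\xi,\zeta,\omega$ are coset or orbit representatives. Label the representatives by pairs in $\mathbb Z_h^2$, where $h=\lceil\sqrt{2q+2}\,\rceil$, and send
$$f_3=(ab,\ \xi_1,\ \zeta_2,\ \xi_2+\zeta_1),\quad f_1=(b^{-1}c,\ \zeta_1,\ \omega_2,\ \zeta_2+\omega_1),\quad f_2=(ac,\ \omega_1,\ \xi_2,\ \omega_2+\xi_1).$$
Any two of these determine $\xi,\zeta,\omega,ab$ and $b^{-1}c$, and hence $xzw$. This code has $\ell=h^3|U|$, as required.

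## IV. Symmetric and alternating groups

Theorem 7 is weak for $A_n$, where $D=n-1$ for $n\ge6$. In this section we show that the bound $\kappa(S_n)\le p(n)$ of Lemma 1 is sharp in the exponent. Recall that $\ln p(n)\sim\pi\sqrt{2n/3}$ [20]. Throughout, $n$ is sufficiently large.

Write $[n]=\{1,\dots,n\}$. For an injection $\rho:I\to[n]$ with $I\subseteq[n]$, let $U_\rho$ be the set of permutations extending $\rho$. It is a left coset of the pointwise stabilizer $U_I$. Put $|\rho|=|I|$ and $\mu(A\mid\rho)=|A\cap U_\rho|/|U_\rho|$.

We use the following two results.

- **Keevash and Lifshitz** [14, Theorem 1.3, with $M=3$]. There is a $c>0$ with the following property. If $B=B^{-1}\subseteq A_n$ has density $\beta\ge e^{-cn^{2/3}}$ in $A_n$, then $B^{24}$ contains a pointwise stabilizer $U_I\cap A_n$ of density at least $\beta^{15}$ in $A_n$.
- **Becker and Chapman** [15, Theorem 1.2]. Let $\phi$ map a finite group into $S_n$, and suppose that $\phi(xx')$ and $\phi(x)\phi(x')$ always differ at no more than $d\le n$ points. Then there is a homomorphism $h$ into $S_N$, with $n\le N\le n+O(d)$, such that $h(x)$ and $\phi(x)$ always differ at $O(d)$ points of $[n]$. The implied constants are absolute.

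**Lemma 8.** *There is an absolute constant $C\ge1$ such that some optimal code over $S_n$ has $K\le e^{C\sqrt n}$ and has a set of density at least $e^{-C\sqrt n}$ that is aligned for the identity automorphism.*

*Proof.* Take an optimal code. Since $K\le p(n)$, the constant $M$ of Lemma 5 is $e^{O(\sqrt n)}$. Put $n_0=\sqrt n/\ln n$, so that $M\le n^{O(n_0)}$.

Apply the first result to the even permutations in each projection of $\Sigma^2$. By Lemma 5(b), they have density $e^{-O(\sqrt n)}$. We obtain sets $\Omega_1,\Omega_2\subseteq[n]$, each omitting $O(n_0)$ points, such that the $i$-th projection of $\Sigma^{48}$ contains $\mathrm{Alt}(\Omega_i)$. For each $x\in\mathrm{Alt}(\Omega_1)$, choose $\phi(x)$ with $(x,\phi(x))\in\Sigma^{48}$.

We first show that $y=\phi(xx')^{-1}\phi(x)\phi(x')$ moves only $O(n_0)$ points. We have $(1,y)\in\Sigma^{144}$, so $(1,uyu^{-1})\in\Sigma^{240}$ for all $u\in\mathrm{Alt}(\Omega_2)$. By Lemma 5(a), there are at most $n^{O(n_0)}$ such conjugates of $y$.

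Suppose that $\Omega_2$ contains $r\le n/4$ disjoint two-element sets $\{i,y(i)\}$. We can choose $u$ to fix each of these points $i$ and to send the points $y(i)$ to arbitrary distinct other points of $\Omega_2$. This gives at least $(n/3)^r$ conjugates, so $r=O(n_0)$. Take a maximal collection of such pairs, and let $E$ be their union together with $[n]\setminus\Omega_2$. Every point moved by $y$ lies in $E\cup y^{-1}(E)$, which has $O(n_0)$ elements.

The second result now gives an action $h$ of $\mathrm{Alt}(\Omega_1)$ on $n+O(n_0)$ points. Any action of this group on fewer than $2|\Omega_1|$ points is either trivial or the natural action together with fixed points [21, Theorem 5.2A].

In the trivial case, put $\theta(x)=1$ for all $x$. In the natural case, let $\iota$ be the equivariant bijection from $\Omega_1$ to the nontrivial orbit. Choose $g\in S_n$ agreeing with $\iota$ on $\iota^{-1}([n])$, and put $\theta(x)=gxg^{-1}$.

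In both cases $\phi(x)\theta(x)^{-1}$ moves $O(n_0)$ points, so it takes at most $n^{O(n_0)}$ values. It is therefore constant on a set of $n!\,e^{-O(\sqrt n)}$ elements $x$. For $x_0$ and $x$ in this set,
$$\big(x_0^{-1}x,\ \theta(x_0^{-1}x)\big)\in\Sigma^{96}.$$
Lemma 5(a) rules out the trivial case. Lemma 5(c) then gives a $\theta$-aligned set of density $e^{-O(\sqrt n)}$. Finally, substituting $zg^{-1}$ for $z$ and $gw$ for $w$ gives a code of the same size for which this set is aligned for the identity. ∎

Lemmas 6(a) and 8 already give $\kappa(S_n)\ge p(n)^c$ for some $c>0$. To obtain the exponent one, we must remove the loss caused by the density of the aligned set. The next two lemmas allow Lemma 6(b) to do this.

**Lemma 9.** *Fix $C\ge1$ and put $\eta=n^{-1/2}\ln^4n$. Let $B\subseteq S_n$ have density at least $e^{-C\sqrt n}$. Let $T\subseteq S_n$ be a nonempty set of permutations of one parity, with*
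$$\mu(T\mid\tau)\le e^{\eta|\tau|}\mu(T)\quad\text{for every injection }\tau .$$
*Then $\mu(BT)\ge e^{-o(\sqrt n)}$, uniformly in $B$ and $T$.*

*Proof.* After discarding at most half of $B$, we may assume that $B$ also has one parity. Let $\beta$ and $\nu$ be the uniform probability measures on $B$ and $T$, and let $\omega=\beta*\nu$.

For a partition $\lambda$ of $n$, identified with a unitary irreducible representation, write $\hat\omega(\lambda)=\sum_x\omega(x)\lambda(x)$. All norms below are Hilbert–Schmidt norms. By Cauchy–Schwarz and Plancherel,
$$\frac1{\mu(BT)}\le\sum_\lambda\dim\lambda\,\|\hat\omega(\lambda)\|^2. \tag{3}$$
Conjugate partitions contribute equally, because $\omega$ is supported on one parity. At the cost of a factor two, we consider only those $\lambda$ whose first row is at least as long as the first column.

By hypothesis, $\nu(U_\tau)\le e^{\eta|\tau|}\mu(U_\tau)$. The same holds for $\omega$, which is an average of left translates of $\nu$. Let $\psi$ be either measure, and let $J\subseteq[n]$ have size $k$. The convolution of $\psi$ on the right with the uniform measure on $U_J$ is everywhere at most $e^{\eta k}/n!$. So
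$$\sum_\lambda\dim\lambda\,\|\hat\psi(\lambda)\Pi_J\|^2\le e^{\eta k},$$
where $\Pi_J$ projects onto the vectors fixed by $U_J$. Let $a_k(\lambda)$ be the rank of $\Pi_J$. By Schur's lemma, the average of $\Pi_J$ over $J$ is the scalar $a_k(\lambda)/\dim\lambda$. Therefore
$$\sum_\lambda a_k(\lambda)\,\|\hat\psi(\lambda)\|^2\le e^{\eta k}. \tag{4}$$

By the branching rule, $a_k(\lambda)$ counts the standard tableaux of shape $\lambda$ with $1,\dots,n-k$ in the first row. Write $\lambda=(n-d,\bar\lambda)$. Choosing the entries below the first row gives
$$a_k(\lambda)=\binom kd\dim\bar\lambda\quad(d\le k\le n/2),\qquad \dim\lambda\le\binom nd\dim\bar\lambda .$$
Take $k=\lfloor n/\ln^5n\rfloor$ and $d_0=\lceil3C\sqrt n/\ln n\rceil$. Then $\eta k=o(\sqrt n)$. There are three ranges of $d$.

If $d\le d_0$, then $\dim\lambda/a_k(\lambda)\le(2n/k)^{d_0}=e^{o(\sqrt n)}$. By (4) for $\omega$, these partitions together contribute at most $e^{o(\sqrt n)}$ to (3).

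If $d_0<d\le k/2$, then $a_k(\lambda)\ge(k/d_0)^{d_0}=e^{(3C/2-o(1))\sqrt n}$. So (4) for $\nu$ gives $\|\hat\nu(\lambda)\|^2\le\mu(B)$.

If $d>k/2$, the diagram of $\lambda$ has at most $\max(n-d,\,n/2+1)\le n-k/2$ antidiagonals. Filling them one after another, each in any order, gives $\dim\lambda\ge2^{k/2}$. Using (4) with $n$ in place of $k$, we again get $\|\hat\nu(\lambda)\|^2\le e^{\eta n}2^{-k/2}\le\mu(B)$.

Since $\hat\omega=\hat\beta\hat\nu$, the last two ranges contribute at most $\mu(B)\sum_\lambda\dim\lambda\,\|\hat\beta(\lambda)\|^2=1$. ∎

Now fix $C\ge1$ and $0<\epsilon<1/4$, and let $A\subseteq S_n$ have density at least $e^{-C\sqrt n}$. Call an injection $\rho:I\to[n]$ *good* if both of the following hold.

- We have $\mu(A\mid\rho)\ge e^{-C\sqrt n}$.
- For every $J\supseteq I$ with $|J\setminus I|\le n/\ln n$, at least a fraction $e^{-\epsilon\sqrt n}$ of the injections $\rho':J\to[n]$ extending $\rho$ satisfy $\mu(A\mid\rho')\ge\frac12\mu(A\mid\rho)$.

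**Lemma 10.** *There is a $\delta=\delta(C,\epsilon)>0$ such that, for some $m\in[\delta n,\epsilon n]$, at least $\frac12e^{-\epsilon\sqrt n}\binom nm$ of the $m$-subsets of $[n]$ are images of good injections.*

*Proof.* Put $\alpha_i=e^{-C\sqrt n}(e^{\epsilon\sqrt n}/4)^i$. Let $\mathcal F_i$ be the family of images of injections $\rho$ with $\mu(A\mid\rho)\ge\alpha_i$. Averaging over the preimage of a new point shows that $\mathcal F_i$ is closed under taking supersets. The family $\mathcal F_0$ contains every set. For $r=\lceil C/\epsilon\rceil+1$ we have $\alpha_r>1$, so $\mathcal F_r$ is empty.

We choose constants $0<\delta_0<\dots<\delta_r=\epsilon$ and put $m_i=\lfloor\delta_in\rfloor$, so that the following holds.

(∗) A superset-closed family that contains at least a fraction $e^{-(C+1)\sqrt n}$ of the $2m_i$-sets contains at least a fraction $e^{-\epsilon\sqrt n}$ of the $m_{i+1}$-sets.

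To do this, apply the Kruskal–Katona theorem [22] to complements. It says that, for $s\le a\le b$, a superset-closed family with at least $\binom{n-s}{a-s}$ sets of size $a$ has at least $\binom{n-s}{b-s}$ sets of size $b$. For $s=\lfloor\gamma\sqrt n\rfloor$ and $a\sim\vartheta n$,
$$\binom{n-s}{a-s}\Big/\binom na=\exp\big(-(\gamma\ln(1/\vartheta)+o(1))\sqrt n\big).$$
Given $\delta_{i+1}$, choose $\gamma>0$ with $\gamma\ln(1/\delta_{i+1})<\epsilon$. Then choose $\delta_i<\delta_{i+1}/3$ with $\gamma\ln(1/(2\delta_i))>C+1$. This gives (∗).

Let $i<r$ be the largest index for which $\mathcal F_i$ contains at least a fraction $e^{-\epsilon\sqrt n}$ of the $m_i$-sets. We claim that $m=m_i$ works, with $\delta=\delta_0/2$. If not, then at least a fraction $\frac12e^{-\epsilon\sqrt n}$ of the $m_i$-sets are images of injections $\rho$ that are not good and have $\alpha:=\mu(A\mid\rho)\ge\alpha_i$.

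For such a $\rho$, take a set $J$ on which goodness fails, and let $\rho'$ be a uniformly random extension of $\rho$ to $J$. The variable $Y=\mu(A\mid\rho')$ lies in $[0,1]$, has mean $\alpha$, and satisfies $\Pr[Y\ge\alpha/2]<e^{-\epsilon\sqrt n}$. Hence
$$\alpha\le\frac\alpha2+\frac\alpha4+\Pr\big[Y\ge\alpha e^{\epsilon\sqrt n}/4\big].$$
It follows that $\Pr[Y\ge\alpha_{i+1}]\ge\alpha_0/4$.

The image of $\rho'$ is a uniformly random superset of the image of $\rho$, of size $|J|\le2m_i$. So a uniformly random superset of size $2m_i$ lies in $\mathcal F_{i+1}$ with probability at least $\alpha_0/4$. Averaging over the $m_i$-sets, we find that $\mathcal F_{i+1}$ contains at least a fraction $\frac18e^{-(C+\epsilon)\sqrt n}\ge e^{-(C+1)\sqrt n}$ of the $2m_i$-sets. By (∗), this contradicts the choice of $i$. ∎

We can now prove the main result.

**Theorem 11.** *As $n\to\infty$, both $\ln\kappa(S_n)$ and $\ln\kappa(A_n)$ equal $(\pi\sqrt{2/3}+o(1))\sqrt n$.*

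*Proof.* For $S_n$, the upper bound is Lemma 1. For the lower bound, take the code, the constant $C$ and the aligned set $A$ from Lemma 8. Fix $\epsilon\in(0,1/4)$ and take $m$ from Lemma 10. For each $m$-set that is the image of a good injection, select one such injection.

Let $\rho:I\to[n]$ be a selected injection. Call a conjugacy class $\mathcal C$ of $U_I\cong S_{n-m}$ *typical* if its elements have at most $\sqrt n\ln n$ cycles outside $I$, each of length at most $\sqrt n\ln n$. Erdős and Lehner [23] showed that almost all partitions of $N$ have $(\sqrt6/(2\pi)+o(1))\sqrt N\ln N$ parts. By conjugation, the same estimate holds for the largest part. So there are at least $p(n-m)/2$ typical classes.

An element of a centralizer is determined by the image of one point from each cycle. Thus a typical class satisfies
$$|\mathcal C|\ge(n-m)!\,e^{-\sqrt n\ln^2n}.$$

Put $B=A\cap U_\rho$. We claim that for every $m$-cycle $\gamma$ on $I$ and every typical class $\mathcal C$,
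$$|f_3(B\times\gamma\mathcal C)|\ge(n-m)!\,e^{-\epsilon\sqrt n-o(\sqrt n)}, \tag{5}$$
with a uniform error term. By Lemma 6(b), it suffices to prove this bound for $|BT|$, where $T$ is any set with $|T|\ge|\mathcal C|e^{-2C\sqrt n}$.

If $T$ meets at least $e^{C\sqrt n}$ right cosets of $U_I$, then $BT$ contains that many disjoint translates of $B$. In this case $|BT|\ge(n-m)!$.

Otherwise, keep only the part of $T$ in its most heavily occupied right coset, then keep the larger parity class, and translate on the right. We may thus assume that $T\subseteq U_I$ has one parity and has density at least $e^{-2\sqrt n\ln^2n}$ in $U_I$.

Put $\eta'=2n^{-1/2}\ln^3n$. Among the injections $\tau$ that extend the identity map on $I$, choose one maximizing
$$\mu(T\mid\tau)\,e^{-\eta'(|\tau|-m)}.$$
Comparison with the identity map on $I$ gives $|\tau|-m\le n/\ln n$. Let $J\supseteq I$ be the image of $\tau$, choose $\sigma\in U_\tau$, and put $T'=(T\cap U_\tau)\sigma^{-1}$.

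Then $T'$ is a subset of $U_J\cong S_{n'}$, where $n'=n-|J|\ge n/2$. By the maximality of $\tau$, fixing $k$ further values multiplies its density by at most $e^{\eta'k}$. So $T'$ satisfies the hypothesis of Lemma 9 in $S_{n'}$.

There are $(n-m)!/n'!$ extensions $\rho'$ of $\rho$ to $J$. Since $\rho$ is good, at least a fraction $e^{-\epsilon\sqrt n}$ of them have
$$\mu(A\mid\rho')\ge\tfrac12e^{-C\sqrt n}\ge e^{-2C\sqrt{n'}}.$$
For each of these, translate $A\cap U_{\rho'}$ on the left into $U_J$ and apply Lemma 9 with the constant $2C$. This gives
$$|(A\cap U_{\rho'})T'|\ge n'!\,e^{-o(\sqrt n)}.$$
These product sets lie in the disjoint cosets $U_{\rho'}$, and all are contained in $BT\sigma^{-1}$. Adding their sizes proves (5).

By Lemma 6(a), a value of $f_3$ on $B\times\gamma\mathcal C$ determines $xzx^{-1}$. Since $m\ge\delta n$, this permutation has exactly one cycle of length $m$, namely $\rho\gamma\rho^{-1}$. The support of that cycle identifies the selected injection $\rho$, the cycle then identifies $\gamma$, and the other cycle lengths identify $\mathcal C$. So the sets in (5) are disjoint for different triples $(\rho,\gamma,\mathcal C)$. Therefore
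$$\ell(S_n)\ge\frac12e^{-\epsilon\sqrt n}\binom nm\cdot(m-1)!\cdot\frac{p(n-m)}2\cdot(n-m)!\,e^{-\epsilon\sqrt n-o(\sqrt n)}.$$
Dividing by $n!$ and using $m\le\epsilon n$, we get
$$\ln\kappa(S_n)\ge\big(\pi\sqrt{2(1-\epsilon)/3}-2\epsilon-o(1)\big)\sqrt n .$$
Since $\epsilon$ was arbitrary, this proves the result for $S_n$.

A code over a group restricts to a code over any subgroup. The group $S_{n-2}$ embeds in $A_n$, so $\ell(S_{n-2})\le\ell(A_n)\le\ell(S_n)$. The orders of these three groups differ by factors polynomial in $n$, and the result for $A_n$ follows. ∎

Together with Theorem 7, this covers all the non-abelian simple groups.

**Theorem 12.** *There is an absolute constant $c>0$ such that every non-abelian finite simple group satisfies $R(\Gamma)^c\le\kappa(\Gamma)\le R(\Gamma)$.*

*Proof.* The upper bound is Lemma 1. By Theorem 3 and [18], every such group has $\kappa\ge\sqrt{3/2}$. So constant factors and finitely many groups can be absorbed into $c$. In particular, we may ignore the sporadic groups.

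For large alternating groups, use Theorem 11 and $R(A_n)\le k(A_n)\le2p(n)$.

Let $\Gamma$ be of Lie type, with rank $r$ of the ambient algebraic group and field parameter $q$. Then $k(\Gamma)=O(q^r)$ by [24, Corollary 1.2], and $q^r=O(D(\Gamma))$ by [25], with absolute implied constants. Hence $R=O(\min\{D,R\})$, and Theorem 7 gives $R=O(\kappa^{155})$. ∎

## V. Discussion

The role of the field element in the code of [3] is played in general by an automorphism. For non-abelian simple groups, its twisted classes determine the necessary link overhead up to a fixed power, whatever nonlinear operations the nodes use.

The exponent $\ln\kappa/\ln R$ tends to one for alternating groups, and is at most $1/2+o(1)$ for $PSL_2(q)$ with $q$ prime. We do not know whether $1/2$ is the smallest limiting value among simple groups with $R\to\infty$. The proof of Theorem 11 uses cycle types that are rare among random permutations, so it does not determine the overhead when a small probability of error is allowed. It also remains open to extend the classification in [5] to all three-source three-terminal networks over non-abelian groups.
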